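# Quasi-Monte Carlo Favors the Score Function Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo variational inference has two standard gradient estimators. With $N$ independent samples both have variance of order $1/N$, and the reparameterization gradient is usually preferred for its smaller constant. Buchholz, Wenzel and Mandt (2018) proposed running both on scrambled Sobol' points. We ask which is then better, and show that in terms of rates the preference is reversed. Consider a Gaussian variational family and any model whose log joint density and its gradient have finite moments. The variance of the score function gradient then decays at a strictly faster rate, unless both estimators already attain the limiting rate $N^{-2}$. This follows from an inequality that bounds one variance by a power of the other. The power is optimal, and we determine exactly which pairs of rates occur. A single oblique kink in the model, as in a ReLU network or a total variation prior, makes the reversal strict.

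## 1 Introduction

Black box variational inference maximizes an expectation by following noisy gradients. The score function gradient uses values of the log joint density, and the reparameterization gradient uses its derivatives. Where both are available, the second is the default, because its variance is often smaller by orders of magnitude.

This default comes from experience with independent samples. Quasi-Monte Carlo variational inference (QMCVI; Buchholz et al., 2018) uses randomized quasi-Monte Carlo (RQMC) points instead. Its theory treats the two estimators alike: the variance is $O(N^{-2})$ for a smooth integrand on the unit cube and $o(N^{-1})$ for a square integrable one. For a given model, however, the two integrands differ by a derivative, and RQMC is sensitive to smoothness. The choice of estimator can therefore affect the rate.

We show that this effect always has the same direction. Our contributions are the following:

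- We bound the RQMC variance of the score function gradient by a power of that of the reparameterization gradient, for the same model and variational parameter. Only one weak derivative is needed.
- We characterize the possible rates. If the variances decay as $N^{-\rho_{\rm SF}}$ and $N^{-\rho_{\rm RP}}$, then
$$\rho_{\rm SF}\ \ge\ \rho_{\rm RP}+\frac2r\,(2-\rho_{\rm RP}),$$
where $r\ge2$ bounds the number of variables that interact non-polynomially. Every pair in $[1,2]^2$ that satisfies this inequality occurs.
- We give a local condition under which the score function gradient is strictly faster. It holds for the Bayesian neural network of Buchholz et al. Polynomial control variates cannot close the gap.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 applies them to two models. Section 5 concludes. Proofs are in the appendix.

## 2 Related Work

**Comparisons of Gradient Estimators.** Xu et al. (2019) explain the advantage of reparameterization when the log joint density is close to quadratic. It is also known that rapid oscillation can favor the score function (Gal, 2016; Mohamed et al., 2020). For this reason Parmas et al. (2018) mix the two estimators. These works use independent samples, so they compare constants in front of $1/N$.

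**RQMC in Variational Inference.** Following Buchholz et al. (2018), Liu and Owen (2021) combine RQMC with quasi-Newton methods. He, Xu and Wang (2021) apply it to both estimators in likelihood-free inference. Their rate comparisons are between RQMC and independent sampling. We know of no earlier result that orders the RQMC rates of the two estimators.

**Variance of Scrambled Nets.** Our starting point is the variance formula of Owen (1997). Upper bounds are known for arbitrary sample sizes (Gerber, 2015), and for integrands that are discontinuous (He and Wang, 2015), unbounded (Y. Liu, 2024) or kinked (Y. Liu, 2025). Such bounds cannot order two estimators on a given model, because that also requires a lower bound. Hickernell et al. (2005) observe that QMC errors are governed by high frequencies, so that choices which are good for independent samples can be poor for QMC.

Several of our tools are borrowed. The lower bound uses a property of Sobol' sequences due to Tezuka (2013). Owen and Pan (2024) and Suzuki (2025) use properties of this kind to compute gain coefficients for Halton and coarsely scrambled Sobol' points. Our piecewise polynomial decomposition follows Alpert (1993). That one ordinary derivative is worth $1/d$ of a mixed derivative is classical (Dũng et al., 2018), as is the worst-case rate $N^{-1-2/d}$ for once differentiable functions on a cube (Bakhvalov, 1959). What is new here is the comparison of the two actual variances for each individual model, with its sharp exponent under Gaussian tails.

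## 3 Comparing the Estimators under RQMC

We recall the estimators in Section 3.1, define models and rates in Section 3.2, and state the results in Section 3.3.

### 3.1 Background: Quasi-Monte Carlo Variational Inference

Let $q(\mathbf z|\lambda)=\mathcal N(\mu,LL^\top)$ on $\mathbb R^d$, with $\lambda=(\mu,L)$. The matrix $L$ is invertible and ranges over diagonal matrices (the mean-field family) or lower triangular ones. Fix $\lambda$, let $\gamma$ be the standard Gaussian measure, and put
$$f(\varepsilon)=\log p(\mathbf x,\mu+L\varepsilon).$$

**Score Function Gradient.** The integrand is $g_{\rm SF}=(\log p-\log q)\nabla_\lambda\log q$. As a function of $\varepsilon$, each component equals $f+|\varepsilon|^2/2+\text{const}$ times a polynomial of degree at most two.

**Reparameterization Gradient.** The $\mu$-part of the integrand $g_{\rm RP}$ is $L^{-\top}\nabla f$. Up to additive constants, the $L$-part consists of entries of $L^{-\top}\nabla f\,\varepsilon^\top$.

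**QMCVI.** Let $\mathbf u_0,\mathbf u_1,\dots$ be a Sobol' sequence with nested uniform scrambling, and let $\Phi$ be the standard normal distribution function. Each integrand is averaged over $\varepsilon_i=\Phi^{-1}(\mathbf u_i)$, $0\le i<N$. We write $V_{\rm SF}(N)$ and $V_{\rm RP}(N)$ for the traces of the covariance matrices of the two averages.

### 3.2 Models and Rates

We assume throughout that $f$ is weakly differentiable and that
$$K_p:=\|f\|_{L^p(\gamma)}+\|\nabla f\|_{L^p(\gamma)}<\infty\qquad\text{for all }p<\infty.$$
This holds whenever the log joint density is locally Lipschitz and its gradient grows at most exponentially.

For an integer $r\ge2$, we say that the model has **order $r$** if $f$ is a finite sum
$$f=\sum_\nu P_\nu f_\nu,\tag{1}$$
where each $P_\nu$ is a polynomial and each $f_\nu$ is a locally square integrable function of at most $r$ coordinates. Every model has order $\max(d,2)$. For mean-field families an order can be read off the factor graph, and it is often much smaller than $d$.

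The **rate** of an estimator with variance $V$ is
$$\rho=\sup\{\rho'\le2:\ V(N)=O(N^{-\rho'})\}.$$
It lies in $[1,2]$ and does not change if $N$ is restricted to powers of two (Lemma 1). The cap at $2$ is natural. Consecutive sample sums differ by one term, so no nonconstant integrand has $V(N)=o(N^{-2})$ along all $N$.

### 3.3 Theoretical Results

**A Variance Inequality.** Our main result needs no knowledge of how smooth the model is.

**Theorem 1.** *Let the model have order $r$, and let $\eta>0$. There is a constant $C$ such that, for all $N\ge1$,*
$$V_{\rm SF}(N)\le CN^{-2+\eta}\Big(1+\max_{1\le 2^n\le N}4^n\,V_{\rm RP}(2^n)\Big)^{1-2/r}.\tag{2}$$
*Moreover, there is a set $\mathcal S\subset\mathbb N$ of density one, depending only on the Sobol' sequence, such that*
$$V_{\rm SF}(N)\le CN^{-2+\eta}\big(1+N^2\,V_{\rm RP}(N)\big)^{1-2/r}\qquad\text{for all }N\in\mathcal S.\tag{3}$$

Inequality (3) compares the estimators at the same sample size. Whenever $N^2V_{\rm RP}(N)\ge1$, it gives
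$$\frac{V_{\rm SF}(N)}{V_{\rm RP}(N)}\le 2CN^{\eta}\big(N^2V_{\rm RP}(N)\big)^{-2/r}.\tag{4}$$
Thus the further reparameterization falls short of $N^{-2}$, the larger the guaranteed advantage of the score function.

We do not claim that $\mathcal S$ contains the powers of two. But if $V_{\rm RP}(2^m)=2^{-\rho m+o(m)}$ for some $\rho\le2$, then (2) yields (3) at those sample sizes too.

**The Attainable Rates.** The exponent $1-2/r$ cannot be lowered, and it is the only constraint that links the two rates.

**Theorem 2.** *Let $2\le r\le d$. The pairs $(\rho_{\rm RP},\rho_{\rm SF})$ attained by models of order $r$ are exactly those with*
$$1\le\rho_{\rm RP}\le2,\qquad \rho_{\rm RP}+\frac2r(2-\rho_{\rm RP})\le\rho_{\rm SF}\le2.$$
*Each is attained at $q=\mathcal N(0,I)$ by a model $\log p(\mathbf x,\mathbf z)=-|\mathbf z|^2/2+F(\mathbf z)$ with $F$ Lipschitz.*

In particular, the rates agree only if both equal $2$. The score function gradient always has rate at least $1+2/r$, while the reparameterization gradient may stay at the Monte Carlo rate $1$.

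**Models with a Kink.** Because Theorem 1 compares actual variances, a strict advantage can be certified by inspecting the model near one point. We write $\psi_+=\max(\psi,0)$.

**Theorem 3.** *Let the model have order $r$. Suppose that $f=f_0+f_1\psi_+$ near some point $\varepsilon^*$, where $f_0,f_1,\psi$ are continuously differentiable, $\psi(\varepsilon^*)=0$ and $f_1(\varepsilon^*)\ne0$. Suppose that $\nabla\psi(\varepsilon^*)$ has at least $s\ge2$ nonzero entries. Then $V_{\rm RP}(N)\ge cN^{-1-1/s}$ for some $c>0$ and all large $N$. Consequently, with $\kappa=\frac2r(1-\frac1s)$ and any $\eta>0$,*
$$\rho_{\rm SF}\ge\rho_{\rm RP}+\kappa,\qquad \frac{V_{\rm SF}(N)}{V_{\rm RP}(N)}=O(N^{-\kappa+\eta})\quad\text{along }\mathcal S.$$

**Control Variates.** Buchholz et al. close by asking how QMCVI combines with control variates. At the level of rates, we can answer this for two common kinds.

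**Corollary 1.** *Suppose $\rho_{\rm RP}<2$. For every fixed $\omega\ne0$ and every vector $P$ of centered polynomials in $\varepsilon$, the estimator with integrand $\omega g_{\rm RP}+(1-\omega)g_{\rm SF}+P$ has rate exactly $\rho_{\rm RP}$.*

This covers the Taylor control variates of Miller et al. (2017) and the estimator of Roeder et al. (2017). Among all fixed mixtures of the two gradients, only the pure score function gradient has the best rate.

## 4 Examples

We apply the theorems to two models, both with a mean-field family. The conclusions hold at every $\lambda$.

### 4.1 Regression with a Total Variation Prior

For a graph with nonempty edge set $E$ and $\beta>0$, let
$$\log p(\mathbf x,\mathbf z)=-\tfrac12|\mathbf x-X\mathbf z|^2-\tfrac12|\mathbf z|^2-\beta\sum_{\{i,j\}\in E}|z_i-z_j|+\text{const}.$$
The posterior is strongly log-concave, and the model has order $2$ in every dimension. Theorem 3 applies with $s=2$ at a point where exactly one of the differences vanishes. Together with (2), this gives, for all large $N$,
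$$V_{\rm SF}(N)\le CN^{-2+\eta},\qquad V_{\rm RP}(N)\ge cN^{-3/2}.$$
The first bound remains true for arbitrary Lipschitz pair potentials.

### 4.2 Bayesian Neural Network

The network of Buchholz et al. has 11 inputs, 50 ReLU units and a Gaussian likelihood, so that $d=653$. We take its two precision parameters on the log scale. After expanding the squared residuals, each term depends non-polynomially on at most one precision and on the incoming weights and biases of two units. The model therefore has order $25$, whatever the width.

Suppose some data row has no zero entry, and let $\psi$ be the pre-activation of one unit at that row. Choose a zero of $\psi$ at which no different pre-activation vanishes. The representation in Theorem 3 holds there. The value of $f_1$ is the product of the noise precision, the unit's output weight, and the summed residuals of the observations with that row. A suitable output weight and output bias make it nonzero.

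Hence we may take $s=12$, and $V_{\rm RP}(N)\ge cN^{-13/12}$. The reparameterization gradient used in that experiment is thus asymptotically far from $N^{-2}$, and the score function gradient has a strictly better rate.

## 5 Conclusion

With scrambled Sobol' points and Gaussian variational families, the score function gradient never has a worse rate than the reparameterization gradient. It has a better one whenever the latter falls short of rate $2$, and Theorem 2 gives the exact size of the guaranteed gain.

The result is asymptotic. Our constants grow quickly with $d$, and we report no experiments. We make no claim about sample sizes such as $N=10$ or $50$, where reparameterization may well be better. The theorems also do not rank the estimators when both have rate $2$, and they do not cover minibatch noise. Locating the crossover in concrete models is the main practical question left open.

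## A Additional Information on Scrambled Sobol' Sequences

**Notation.** Unmarked norms are those of $L^2(\gamma)$. We write $X\lesssim Y$ for $X\le CY$, and $\operatorname{poly}(m)$ for a factor $C(m+1)^C$. Constants never depend on sample sizes or levels. Put
$$S_N(g)=\operatorname{Var}\sum_{i<N}g(\varepsilon_i).$$
For vector-valued $g$, this and all other quadratic quantities are summed over components.

The *cells of level* $n\ge0$ are the images under $\Phi^{-1}$ of the dyadic intervals of length $2^{-n}$. Let $E_n$ be conditional expectation given these cells, and let $E_{-1}=0$. For $k\in\{-1,0,1,\dots\}^d$, write $|k|=\sum_jk_j$, where entries $-1$ count as $-1$. Define
$$\sigma_k^2(g)=\Big\|\bigotimes_j(E_{k_j+1}-E_{k_j})g\Big\|^2,\qquad Q_k(g)=\Big\|\bigotimes_j(1-E_{k_j})g\Big\|^2=\sum_{k'\ge k}\sigma^2_{k'}(g),$$
$$T_n(g)=\sum_{|k|\ge n}\sigma_k^2(g),\qquad M_m(g)=\max_{-d\le n\le m}2^nT_n(g).$$
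Then $M_m^{1/2}$ is a norm, $M_m(g)\le2^m\|g\|^2$, and $M_{m+1}\le2M_m$. Since $Q_k\le T_{|k|}$ and $T_n\le\sum_{|k|=n}Q_k$,
$$\max_{|k|\le m}2^{|k|}Q_k(g)\le M_m(g)\le\operatorname{poly}(m)\max_{|k|\le m}2^{|k|}Q_k(g).\tag{5}$$

**Known Results.** Let $\xi_0,\xi_1,\dots$ be the unscrambled Sobol' points. Let $e_1,\dots,e_d$ be the degrees of the generating polynomials, and put $t=\sum_j(e_j-1)$. A *block* of length $2^n$ is a set of indices $\{i2^n,\dots,(i+1)2^n-1\}$. We use two facts.

- **(F1)** A block of length $2^n$ has exactly $2^n\operatorname{vol}(D)$ points in every dyadic box $D$ of volume at least $2^{t-n}$.
- **(F2)** It has at most one point in every dyadic box of volume at most $2^{-n-t}$.

Fact (F1) is the $(t,d)$-sequence property. Fact (F2) follows from Tezuka (2013, Theorem 1), restated in Suzuki (2025, Theorem 2.8). That theorem says that a dyadic box with sides $2^{-n_j}$, where $e_j$ divides $n_j$, contains exactly one point of every block of length $2^{n'}$, with $n'=\sum_jn_j$. Given a box as in (F2), enlarge it by rounding each level down to a multiple of $e_j$. Then $n'\ge n$, and the given block lies in a block of length $2^{n'}$.

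Owen's (1997) variance formula holds for any finite point set and any $g\in L^2$; see also Suzuki (2025, Theorem 2.17). In base two it reads
$$S_N(g)=\sum_{k\ne(-1,\dots,-1)}G_k(N)\,\sigma_k^2(g),\qquad G_k(N)=\sum_D\Big(\sum_{i<N,\ \xi_i\in D}\chi_k(\xi_i)\Big)^2.\tag{6}$$
Here $D$ ranges over the dyadic boxes with sides $2^{-\max(k_j,0)}$, which have volume at most $2^{-|k|}$. The sign $\chi_k(\xi)$ is the product, over all $j$ with $k_j\ge0$, of $-1$ raised to the $(k_j+1)$-th binary digit of the $j$-th coordinate of $\xi$.

**Two-Sided Variance Bounds.** The next lemma lets us work with $M_m$ in place of the variance.

**Lemma 1.** *There is a set $\mathcal S$ of density one such that, for all $g\in L^2(\gamma)$ and $2^m\le N<2^{m+1}$:*

1. $N\,T_{m+1+t}(g)\le S_N(g)\le\operatorname{poly}(m)\,M_m(g)$.
2. $M_m(g)\lesssim\|g\|^2+\max_{0\le n\le m}S_{2^n}(g)$.
3. $M_m(g)\le\operatorname{poly}(m)\,(\|g\|^2+S_N(g))$ *if $N\in\mathcal S$.*

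*Proof.* By (F2), $G_k(N)=N$ whenever $N\le2^{|k|-t}$. This gives the lower bound in part 1. It also gives $S_{2^n}\ge2^nT_{n+t}$, which implies part 2.

By (F1), every complete block of length $2^{|k|+d+t}$ contributes zero to each inner sum in (6). The remaining points lie in a single such block, which has at most $2^{d+t}$ points in each $D$. Hence $G_k(N)\lesssim\min(N,2^{|k|})$, and $S_N\lesssim\sum_{n=-d}^m2^nT_n$. This completes part 1.

For part 3, put $\theta=(m+1)^{-d-1}$ and $\ell_k=2^{|k|-t}$. Let $N\in[2^m,2^{m+1})$ belong to $\mathcal S$ if
$$G_k(N)\ge\theta\ell_k\quad\text{for all $k$ with }\theta^{-1}\le\ell_k\le2^m.\tag{7}$$
Fix such a $k$, and let $N<N'$ lie in one block of length $\ell_k$. By (F2), the points $\xi_N,\dots,\xi_{N'-1}$ lie in distinct boxes $D$. The vectors of inner sums in (6) for $N$ and $N'$ are therefore at squared distance $N'-N$. If both violate (7) for this $k$, the triangle inequality gives $N'-N<4\theta\ell_k$.

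So each block contains at most $5\theta\ell_k$ violations for this $k$. There are $O((m+1)^d)$ values of $k$. The excluded fraction of $[2^m,2^{m+1})$ is thus $O(1/(m+1))$, and $\mathcal S$ has density one.

Finally, let $N\in\mathcal S$ and use $M_m\le\sum_k\min(2^{|k|},2^m)\sigma_k^2$. The terms with $\ell_k<\theta^{-1}$ sum to at most $2^t\theta^{-1}\|g\|^2$. Every other term has $\min(2^{|k|},2^m)\le2^t\theta^{-1}G_k(N)$, either by (7) or because $G_k(N)=N$. ∎

## B Proofs

Operators that act on different coordinates commute. By Fubini's theorem, a one-dimensional inequality $\|Xg\|^2\le\sum_i\|Y_ig\|^2$ may therefore be applied one coordinate at a time. We call this *tensorizing*.

### B.1 Localization

The cells of one level have very different lengths, so we split $\mathbb R$ into pieces on which they are comparable. For $a\ge2$, the two *shells of level $a$* are the intervals $J=\pm\Phi^{-1}([2^{-a},2^{1-a}))$. Up to endpoints, each is a cell of level $a$, and together the shells tile $\mathbb R$.

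Let $\varphi=\Phi'$. On $[0,1/2]$ the function $\varphi\circ\Phi^{-1}$ is concave and increasing, and it vanishes at $0$. So $\varphi$ varies by a factor of at most $2$ on $J$, and $|J|\le2$. Each cell of level $a+l$ in $J$ has length within a factor $2$ of $2^{-l}|J|$. The standard bounds $\varphi(x)/(1+x)\le\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$ give
$$\sup_{x\in J}|x|\lesssim\sqrt a,\qquad |J|^{-1}\lesssim\sqrt a.\tag{8}$$

Fix a degree $b\ge1$. For $l\ge0$ we define two orthogonal projections on $L^2(J,\gamma)$:

- $A_l$ removes the best approximation by functions that are constant on each cell of level $a+l$.
- $B_l$ removes the best approximation by functions that are polynomials of degree at most $b$ on each such cell.

Put $A_{-1}=B_{-1}=1$. Both families decrease in $l$, and $B_l\le A_l$.

The Poincaré inequality on an interval gives
$$\|B_lg\|_J^2\lesssim4^{-l}\|A_lg'\|_J^2\qquad(l\ge0).\tag{9}$$
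To see this, subtract from $g$, on each cell, an affine function whose slope is the cell average of $g'$.

Next, let $v$ be a polynomial of bounded degree on each cell of level $a+n$, with $0\le n\le l$. The Poincaré inequality on the fine cells and Markov's polynomial inequality on the coarse cells give
$$\|A_lv\|_J^2\lesssim4^{n-l}\|v\|_J^2.\tag{10}$$

Now let $W$ be a product of $d$ shells with levels $a=(a_1,\dots,a_d)$, so that $\gamma(W)=2^{-|a|}$. For $l\in\{-1,0,\dots\}^d$, let $A_l$ and $B_l$ denote the tensor products on $L^2(W,\gamma)$. Define
$$M^A_m(g)=\max_{W,l:\ |a|+|l|\le m}2^{|a|+|l|}\|A_lg\|_W^2,$$
and define $M_m^B$ likewise. An empty maximum is zero. Clearly $M_m^B\le M_m^A$.

**Lemma 2.** *(i) $M^A_m(g)\le\operatorname{poly}(m)M_m(g)$.*

*(ii) For every polynomial $P$ and $\eta>0$ there is $p<\infty$ such that*
$$M_m(Pg)\lesssim2^{\eta m}\big(\|g\|_{L^p(\gamma)}^2+M_m^B(g)\big).$$

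*Proof of (i).* In one dimension we claim that
$$2^{a+l}\|A_lg\|_J^2\le(a+2)\sum_{k=-1}^{a+l+1}2^k\|(1-E_k)g\|^2.\tag{11}$$
For $l\ge0$ the term $k=a+l$ suffices. For $l=-1$, write
$$g=\sum_{k=-1}^{a-1}(E_{k+1}-E_k)g+(1-E_a)g.$$
The $k$-th summand is constant on the cell of level $k+1$ that contains $J$. Its squared norm on $J$ is thus at most $2^{k+1-a}\|(1-E_k)g\|^2$, and Cauchy–Schwarz gives (11).

Tensorizing (11) bounds $M_m^A(g)$ by $\operatorname{poly}(m)\max_{|k|\le m+d}2^{|k|}Q_k(g)$. Now use (5) and $M_{m+d}\le2^dM_m$.

*Proof of (ii).* We may take $P$ to be a monomial. By (5), it suffices to bound $2^{|k|}Q_k(Pg)$ for $|k|\le m$.

In one dimension,
$$\|(1-E_k)v\|^2\le\sum_J\|A_{\max(k-a,-1)}v\|_J^2.$$
Indeed, the two sides agree on the shells with $a\le k$. The other shells tile the unbounded cells, where the right side is the full squared norm of $v$. Tensorizing gives
$$Q_k(Pg)\le\sum_W\|A_l(Pg)\|_W^2,\qquad l_j=\max(k_j-a_j,-1).$$

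The boxes with $|a|>m$ have total mass at most $\operatorname{poly}(m)2^{-m}$. By Hölder's inequality with $p$ large, they contribute $\lesssim2^{\eta m}\|g\|^2_{L^p(\gamma)}$ to $2^{|k|}Q_k(Pg)$.

There are $\operatorname{poly}(m)$ other boxes, and each has $|a|+|l|\ge|k|$. If $|a|+|l|>m$, lower the entries of $l$ until equality holds. This can only increase $\|A_l(Pg)\|_W$. These boxes therefore contribute at most $\operatorname{poly}(m)M_m^A(Pg)$.

It remains to show that $M_m^A(Pg)\le\operatorname{poly}(m)M_m^B(g)$. In one dimension, with $a+l\le m$, write
$$g=B_lg+\sum_{n=0}^lv_n,\qquad v_n=(B_{n-1}-B_n)g.$$
Then $\|v_n\|_J\le\|B_{n-1}g\|_J$, and $x^iv_n$ is a polynomial on each cell of level $a+n$. By (8), (10) and Cauchy–Schwarz,
$$2^l\|A_l(x^ig)\|_J^2\le\operatorname{poly}(m)\sum_{n=-1}^l2^n\|B_ng\|_J^2.$$
Tensorizing finishes the proof. ∎

### B.2 Proof of Theorem 1

We first show that, for every polynomial $P$, every $\eta>0$ and $p$ large enough,
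$$M_m(Pf)\lesssim2^{\eta m}\Big(K_p^2+K_p^{4/r}M_m(\nabla f)^{1-2/r}\Big).\tag{12}$$
For $r=2$ the last factor is read as $1$.

Choose $b$ at least as large as the degrees of the $P_\nu$ in (1). By Lemma 2(ii), we need to bound $2^{|a|+|l|}\|B_lf\|_W^2$ when $|a|+|l|\le m$. In that case $|a|\le m+d$, so Hölder's inequality gives
$$2^{|a|}\big(\|f\|_W^2+\|\nabla f\|_W^2\big)\le Y:=2^{2(m+d)/p}K_p^2.$$
Call coordinate $j$ *active* if $l_j\ge0$. There are three cases.

*No coordinate is active.* Then $B_l$ is the identity, and the quantity is at most $Y$.

*More than $r$ coordinates are active.* Each term of (1) is then a polynomial of degree at most $b$ in some active coordinate, so $B_lf=0$.

*Between $1$ and $r$ coordinates are active.* Choose $j$ with $l_j$ maximal, so that $l_j\ge|l|/r$. Apply (9) in coordinate $j$, and $B_{l_i}\le A_{l_i}$ in the others. This gives
$$2^{|a|+|l|}\|B_lf\|_W^2\lesssim2^{-2|l|/r}Z,\qquad Z:=2^{|a|+|l|}\|A_l\partial_jf\|_W^2.$$
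We have both $Z\le M_m^A(\partial_jf)$ and $Z\le2^{|l|}Y$. Take the geometric mean of these bounds with weights $1-2/r$ and $2/r$. The powers of $2^{|l|}$ cancel, leaving
$$2^{-2|l|/r}Z\le Y^{2/r}M_m^A(\partial_jf)^{1-2/r}.$$

Lemma 2(i) now yields (12), since $\eta$ in Lemma 2(ii) can be taken as small, and $p$ as large, as we like.

Each component of $g_{\rm SF}$ has the form $Pf+P_0$ with polynomials $P$ and $P_0$. Applying (12) to the constant function $1$ shows that $M_m(P_0)\lesssim2^{\eta m}$. With part 1 of Lemma 1, we obtain for every $\eta>0$ and $2^m\le N<2^{m+1}$
$$N^2V_{\rm SF}(N)\lesssim N^{\eta}\big(1+M_m(\nabla f)\big)^{1-2/r}.$$
Finally, $\nabla f$ is $L^\top$ times the $\mu$-part of $g_{\rm RP}$. Hence $S_n(\nabla f)\le\|L\|_{\rm op}^2\,n^2V_{\rm RP}(n)$ for all $n$. Parts 2 and 3 of Lemma 1 give (2) and (3). ∎

### B.3 Proof of Theorem 2 and Corollary 1

**Exponents.** For $g$ with finite moments of all orders, put
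$$\delta(g)=\limsup_{m\to\infty}\frac{\log_2(1+M_m(g))}{m}\in[0,1].$$
By Lemma 1, the estimator with integrand $g$ has rate $2-\delta(g)$. Since $M_m^{1/2}$ is a norm, $\delta(g_1+g_2)\le\max(\delta(g_1),\delta(g_2))$, with equality if the two values differ. By Lemma 2, $\delta(Pg)\le\delta(g)$ for every polynomial $P$. In particular $\delta(P)=0$.

It follows that $\delta(g_{\rm RP})=\delta(\nabla f)$ and $\delta(g_{\rm SF})\le\delta(f)$. For the reverse inequality, let $h=\log p-\log q$ and let $x$ be the first coordinate of $\varepsilon$. Both $xh$ and $(x^2-1)h$ are linear combinations of components of $g_{\rm SF}$, and $h=x\cdot xh-(x^2-1)h$. So $\delta(f)=\delta(h)\le\delta(g_{\rm SF})$. Together with (12), we have
$$\rho_{\rm SF}=2-\delta(f),\qquad\rho_{\rm RP}=2-\delta(\nabla f),\qquad\delta(f)\le(1-2/r)\,\delta(\nabla f).\tag{13}$$
This proves that the conditions in Theorem 2 are necessary. It also proves Corollary 1, because there $\delta(\omega g_{\rm RP})$ strictly exceeds $\delta((1-\omega)g_{\rm SF}+P)$.

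It remains to construct a Lipschitz function $F$ of $r$ coordinates for each admissible pair $(\delta(\nabla F),\delta(F))$. The term $-|\mathbf z|^2/2$ does not affect either exponent.

**The pair $(\alpha,0)$, for $0\le\alpha\le1$.** Let $R_n$ equal $+1$ on the left child and $-1$ on the right child of every cell of level $n$. Let $H_\alpha$ be a function of the first coordinate with
$$H_\alpha'=\sum_{n\ge1}n^{-2}2^{-(1-\alpha)n/2}R_n.$$
It is Lipschitz. The only nonzero values of $\sigma_k^2(H'_\alpha)$ are $n^{-4}2^{-(1-\alpha)n}$, at $k=(n,-1,\dots,-1)$. Hence $\delta(\nabla H_\alpha)=\alpha$. Since $H_\alpha$ has order $2$, (13) gives $\delta(H_\alpha)=0$.

**The pair $(\beta,(1-2/r)\beta)$, for $r\ge3$ and $0<\beta\le1$.** We place oscillations in the Gaussian tail, at a depth tuned to their frequency. For $n\ge1$, choose shells $J_1,\dots,J_r$ of levels
$$a_1=2+\lceil rn(1-\beta)/\beta\rceil,\qquad a_2=\dots=a_r=2.$$
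On each cell of level $a_j+n$ in $J_j$, let $w_j$ be the distance to the nearer endpoint, divided by $2^{-n}|J_j|$. Put $w_j=0$ outside $J_j$, and let
$$\phi_n=2^{-n}\,w_1\otimes\dots\otimes w_r.$$
Then $|\phi_n|\le2^{-n}$, and $|\nabla\phi_n|\lesssim\sqrt n$ by (8).

*Upper bounds.* The functions $w_j$ and $2^{-n}|J_j|w_j'$ are bounded by $1$ and have total variation $O(2^n)$. Summing squared oscillations over cells shows that each such function $v$ satisfies $\|(1-E_k)v\|^2\lesssim2^{n-k}$. Also, $\phi_n$ is supported on a set of mass at most $2^{-a_1}$. Using (5) and $M_m(g)\le2^m\|g\|^2$, we get
$$M_m(\phi_n)\le\operatorname{poly}(m)\,2^{rn},\qquad M_m(\phi_n)\le2^m4^{-n},\tag{14}$$
$$M_m(\nabla\phi_n)\le n\operatorname{poly}(m)\min(2^{rn},2^{m-a_1})\le n\operatorname{poly}(m)\,2^{\beta m}.\tag{15}$$
The last step takes a geometric mean and uses $\beta a_1\ge(1-\beta)rn$.

*Lower bound.* Take $k_j=a_j+n$ for $j\le r$, and $k_j=-1$ otherwise. Then $m_n:=|k|=rn/\beta+O(1)$. The conditional variance of $w_j$ on each cell of level $k_j$ in $J_j$ is bounded below. So $Q_k(\phi_n)\gtrsim4^{-n}2^{-a_1}$, and
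$$M_{m_n}(\phi_n)\gtrsim2^{(r-2)n}.$$

*Summation.* Let $F_\beta=\sum_nn^{-2}\phi_n$, where $n$ runs over the factorials. This function is Lipschitz, and $\delta(\nabla F_\beta)\le\beta$ by (15).

Now fix a large factorial $n$ and consider the norm $M_{m_n}^{1/2}$. By (14), the earlier terms of the sum have total norm at most $2^{o(n)}$, and the later terms have total norm $o(1)$. Hence $M_{m_n}(F_\beta)\ge2^{(r-2)n-o(n)}$, so $\delta(F_\beta)\ge(1-2/r)\beta$. By (13), both exponent bounds are equalities.

**The remaining pairs.** Every other admissible pair has the form $(\alpha,(1-2/r)\beta)$ with $r\ge3$ and $0<\beta<\alpha\le1$. It is attained by $F=H_\alpha+F_\beta$. ∎

### B.4 Proof of Theorem 3

Write $x_1,\dots,x_d$ for the coordinates, numbered so that $\partial_1\psi,\dots,\partial_s\psi$ are nonzero at $\varepsilon^*$. Near $\varepsilon^*$, the function $g=\partial_1f$ is the sum of a continuous function and $f_1\,\partial_1\psi\,\mathbf 1\{\psi>0\}$. Let $k$ have its first $s$ entries equal to $n$ and the others equal to $-1$. We show that
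$$Q_k(g)\gtrsim2^{-n}\quad\text{for large }n.\tag{16}$$

Choose a small closed box $U$ around $\varepsilon^*$ on which $f_1,\partial_1\psi,\dots,\partial_s\psi$ do not vanish. By the implicit function theorem, we can arrange that $\{\psi=0\}\cap U$ is a graph $x_1=\zeta(x_2,\dots,x_d)$ over the whole projection of $U$, with $|\partial_2\zeta|$ bounded above and below. For large $n$, the cells of level $n$ that meet a side of $U$ have lengths comparable to $2^{-n}$.

**Counting cut boxes.** Fix $y=(x_{s+1},\dots,x_d)$ in the projection of $U$. Call a product of $s$ cells of level $n$ *cut* if it contains a point of the graph, at this value of $y$, at distance at least $\theta2^{-n}$ from its boundary.

Fix $x_3,\dots,x_s$ at cell midpoints within $U$, which can be done in $\gtrsim2^{n(s-2)}$ ways. The values of $x_2$ for which $x_2$ or $\zeta$ lies within $\theta2^{-n}$ of a cell endpoint have measure $O(\theta)$. For a small fixed $\theta$, the other values therefore meet $\gtrsim2^n$ cells. So there are $\gtrsim2^{n(s-1)}$ cut boxes, uniformly in $y$, and each has mass $2^{-ns}$.

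**The contribution of a cut box.** We claim that the conditional mean square of $\bigotimes_{j\le s}(1-E_n)\,g(\cdot,y)$ on a cut box is bounded below, uniformly in the box, in $y$ and in large $n$.

Otherwise it tends to zero along some sequence of cut boxes with $n\to\infty$. Rescale these boxes to $[0,1]^s$. After passing to a subsequence, we may assume that:

- the marked points converge in $U$;
- their rescaled positions converge to an interior point $x^\circ$ of the cube;
- the side lengths, multiplied by $2^n$, converge to positive limits.

The rescaled conditional densities tend uniformly to $1$. The rescaled functions converge boundedly and almost everywhere to
$$g^\circ(x)=c_0+c_1\mathbf 1\{\nu\cdot(x-x^\circ)>0\},\qquad c_1\nu_1\cdots\nu_s\ne0.$$
Centering $g^\circ$ in all $s$ variables thus gives zero. So $g^\circ$ is a sum of functions that each omit one variable, and $\partial_1\cdots\partial_sg^\circ=0$ as a distribution on the open cube.

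But this derivative equals $c_1\nu_1\cdots\nu_s$ times the $(s-1)$-th derivative of the Dirac distribution, evaluated at $\nu\cdot(x-x^\circ)$. It is nonzero because the hyperplane passes through the interior of the cube. This contradiction proves the claim. Summing over cut boxes and integrating over $y$ gives (16).

**Conclusion.** For $2^m\le N<2^{m+1}$, take the least $n$ with $|k|\ge m+1+t$, so that $n=m/s+O(1)$. By part 1 of Lemma 1 and (16),
$$N^2V_{\rm RP}(N)\gtrsim S_N(g)\ge NQ_k(g)\gtrsim N^{1-1/s}.$$
Hence $2-\rho_{\rm RP}\ge1-1/s$. The two remaining statements follow from (13) and (4). ∎
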